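# Ekeland's principle for nondominated solutions under arbitrary assignments of ordering cones: convex unions and logarithmic rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems with Lipschitz objectives whose ordering cones are taken, in an arbitrary way, from a family of closed convex pointed cones containing a common ball. We ask for which families every approximately nondominated solution is close, uniformly over all such problems, to an exact nondominated solution of a slightly perturbed problem. In finite-dimensional image spaces this holds if and only if the union of any two of the cones is convex. Under this condition, the classical rate $\sqrt\varepsilon$ is replaced by $\varepsilon^{1/(N+1)}$ for $N$ cones and by $(\log(1/\varepsilon))^{-2/m}$ for arbitrary families in $\mathbb R^m$, $m\ge2$. Both orders are optimal in the worst case, even for nested cones. In every infinite-dimensional Banach space the principle fails for some nested sequence of cones. For lower semicontinuous ordering maps on $\mathbb R^m$ and Asplund decision spaces, we deduce a multiplier rule with the same optimal logarithmic error.

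**Keywords:** Vector optimization, variable ordering structure, nondominated solution, Ekeland's variational principle, optimality conditions.

**MSC(2020):** Primary: 90C29; Secondary: 49J53, 90C46, 52A20.

## 1. Introduction and preliminaries

The purpose of this paper is to determine which relations between the cones of a variable ordering structure yield a variational principle for nondominated solutions in the sense of Yu [13], and with what error. The question comes from Soleimani and Tammer [12]. They impose no continuity on the ordering map $C$, and several of their examples are discontinuous. Their necessary condition for an approximately nondominated solution $\bar x$ [12, Corollary 3.9] rests instead on the inclusions $C(f(\bar x))\subseteq C(f(x))$. These allow them to apply Ekeland's principle [7] with the single cone $C(f(\bar x))$, which gives the error $\sqrt\varepsilon$. What can be said when each point keeps its own cone, and we know only which cones occur, for instance that they are nested?

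Bao, Eichfelder, Soleimani and Tammer [2] and Bao, Mordukhovich, Soubeyran and Tammer [3] gave sufficient conditions for variational principles with variable ordering structures; see [3, Section 3] for a survey. Durea, Günther, Strugariu and Tammer [6, Theorem 3.1] proved a principle for approximately nondominated solutions and ordering maps with locally closed graph. It produces a minimizer of a perturbed scalar function, and they propose looking for a version that produces a nondominated solution of a perturbed problem. We obtain such a version for Lipschitz objectives, together with a necessary and sufficient condition on the cones and optimal rates. To our knowledge, neither the condition nor the rates have appeared before. Theorem 5.2 shows that the usual constants $\sqrt\varepsilon$ cannot be kept, even for continuous ordering maps with nested values.

In Section 2 we reduce the question to one about curves in the image space. In Section 3 we show that pairwise convex unions are always necessary, and that they are sufficient for totally bounded families, hence in finite dimensions. We also treat finite families and give the infinite-dimensional counterexample. Section 4 contains the main quantitative result, the rate $(\log(1/\varepsilon))^{-2/m}$ in $\mathbb R^m$. Section 5 is devoted to optimality conditions.

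All spaces are real, $B_Y$ denotes the closed unit ball of $Y$, and $\mathbb R^m$ carries the Euclidean norm $|\cdot|$. A *chain* is a family of cones totally ordered by inclusion. The dual cone of $K$ is $K^+$.

Let $Y$ be a Banach space, $k\in Y$, $\|k\|=1$ and $0<\rho\le1$. For a closed convex pointed cone $K\supseteq k+\rho B_Y$ we use the functional of Gerth and Weidner [8],
$$\theta_K(y):=\inf\{t\in\mathbb R\mid y\in tk-K\}.$$
It is finite and sublinear, and by [9, Theorem 2.3.1],
$$\theta_K(y+tk)=\theta_K(y)+t,\qquad \{\theta_K\le0\}=-K,\qquad\{\theta_K<0\}=-\operatorname{int}K. \tag{1.1}$$
Since $\theta_K(y)\le\|y\|/\rho$, it is $1/\rho$-Lipschitz. Conversely, let $\theta$ be sublinear and $1/\rho$-Lipschitz, with $\theta(y+tk)=\theta(y)+t$. Then $K:=\{y\mid\theta(-y)\le0\}$ is a closed convex cone containing $k+\rho B_Y$, and $\theta_K=\theta$. We call $K$ *the cone of* $\theta$.

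## 2. Approximately nondominated solutions and descent curves

We work under the following assumptions.

**(A)** $Y$ is a Banach space, $\|k\|=1$, $0<\rho\le 1$, and $\mathcal K$ is a nonempty family of closed convex pointed cones in $Y$, each containing $k+\rho B_Y$.

**(B)** $\Omega$ is a closed subset of a Banach space $X$, the function $f:\Omega\to Y$ is Lipschitz with constant $L>0$, and $C:Y\rightrightarrows Y$ satisfies $C(y)\in\mathcal K$ for all $y\in Y$.

A *problem* is a triple $(\Omega,f,C)$ satisfying (B). No regularity of $C$ is required.

**Definition 2.1** ([12, Definition 2.2])**.** Let $\varepsilon>0$. A point $\bar x\in\Omega$ is *$\varepsilon k$-nondominated* if
$$f(\bar x)-\varepsilon k-f(x)\notin C(f(x))\setminus\{0\}\qquad\text{for all }x\in\Omega.$$

By (1.1), such a point satisfies
$$\theta_{C(f(x))}\big(f(x)-f(\bar x)+\varepsilon k\big)\ge0\qquad\text{for all }x\in\Omega. \tag{2.1}$$
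Conversely, strict inequality in (2.1) for all $x$ implies that $\bar x$ is $\varepsilon k$-nondominated.

**Definition 2.2.** Let $\delta>0$. A point $\hat x\in\Omega$ is a *$\delta$-Ekeland point* if
$$f(x)+\delta\|x-\hat x\|k\notin f(\hat x)-C(f(x))\qquad\text{for all }x\in\Omega\setminus\{\hat x\}.$$

Such a point is an exact nondominated solution for the objective $f+\delta\|\cdot-\hat x\|k$, where each competitor $x$ retains its cone $C(f(x))$. If $C$ is invariant under translations along $k$, one may equally evaluate $C$ at the perturbed value.

**Definition 2.3.** Let $R_{\mathcal K}(\delta)\in[0,\infty]$ be the infimum of all $r\ge0$ with the following property: for every problem with $L=1$ and every $\varepsilon>0$, each $\varepsilon k$-nondominated point is within distance $r\varepsilon$ of a $\delta$-Ekeland point. The family $\mathcal K$ has the *Ekeland property* if $R_{\mathcal K}(\delta)<\infty$ for all $\delta>0$.

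For a single cone, Ekeland's principle gives $R_{\mathcal K}(\delta)\le1/\delta$. In general, the decisive condition will be the following.

**(U)** $K\cup K'$ is convex for all $K,K'\in\mathcal K$.

Every chain satisfies (U). So does every family in $\mathbb R^2$ that satisfies (A) and lies in a common half-plane.

**Lemma 2.4.** *Let* (A) *and* (U) *hold. For every nonempty $\mathcal G\subseteq\mathcal K$, the function $\theta_{\mathcal G}:=\inf_{K\in\mathcal G}\theta_K$ is sublinear and $1/\rho$-Lipschitz.*

*Proof.* Only subadditivity needs proof. Let $K,K'\in\mathcal G$. The vectors $y-\theta_K(y)k$ and $y'-\theta_{K'}(y')k$ lie in the convex cone $-(K\cup K')$, and so does their sum. Hence $\theta_{\mathcal G}(y+y')\le\theta_K(y)+\theta_{K'}(y')$. Take the infimum over $K$ and $K'$. $\square$

**Definition 2.5.** A *$\delta$-descent curve* of duration $S$ is a $1$-Lipschitz map $z:[0,S]\to Y$ with $z(0)=k$ such that, for almost every $s$, the derivative $z'(s)$ exists and some $K\in\mathcal K$ satisfies
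$$\theta_K(z(s))\ge0,\qquad\theta_K(z'(s))\le-\delta. \tag{2.2}$$

The next lemma uses transfinite iteration, as in Caristi [4].

**Lemma 2.6.** *Let* (A) *and* (B) *hold, and suppose that every $\delta$-descent curve has duration at most $r<\infty$. If $\bar x$ is $\varepsilon k$-nondominated, then there is an $L\delta$-Ekeland point $x_\varepsilon$ with $\|x_\varepsilon-\bar x\|\le r\varepsilon/L$. In particular, $R_{\mathcal K}(\delta)\le r$.*

*Proof.* We construct points $x_\alpha\in\Omega$ and strictly increasing numbers $s_\alpha\le r$, indexed by ordinals, such that
$$L\|x_\alpha-x_\gamma\|\le\varepsilon|s_\alpha-s_\gamma|. \tag{2.3}$$
Put $x_0=\bar x$ and $s_0=0$. If $x_\alpha$ is an $L\delta$-Ekeland point, stop. Otherwise choose $x_{\alpha+1}\ne x_\alpha$ such that, with $K_\alpha:=C(f(x_{\alpha+1}))$,
$$\theta_{K_\alpha}\big(f(x_{\alpha+1})-f(x_\alpha)\big)\le-L\delta\|x_{\alpha+1}-x_\alpha\|,$$
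and put $s_{\alpha+1}=s_\alpha+L\|x_{\alpha+1}-x_\alpha\|/\varepsilon$. At a limit ordinal $\beta$, put $s_\beta=\sup_{\alpha<\beta}s_\alpha\le r$. By (2.3), the net $(x_\alpha)_{\alpha<\beta}$ is Cauchy, and we let $x_\beta\in\Omega$ be its limit. Both steps preserve (2.3).

We check that $s_\beta\le r$ whenever $x_\beta$ has been defined. The intervals $[s_\alpha,s_{\alpha+1})$, $\alpha<\beta$, partition $[0,s_\beta)$, and there are at most countably many of them. Set
$$z(s_\alpha):=k+\big(f(x_\alpha)-f(\bar x)\big)/\varepsilon\qquad(\alpha\le\beta),$$
and interpolate affinely on these intervals. By (2.3), $z$ is $1$-Lipschitz. For $s\in(s_\alpha,s_{\alpha+1})$ we have $\theta_{K_\alpha}(z'(s))\le-\delta$, and (2.1) gives
$$0\le\theta_{K_\alpha}(z(s_{\alpha+1}))\le\theta_{K_\alpha}(z(s))-\delta(s_{\alpha+1}-s).$$
Thus $z$ is a $\delta$-descent curve, and $s_\beta\le r$.

A strictly increasing transfinite sequence of real numbers is countable, so the construction stops. Its last point is the required $x_\varepsilon$. $\square$

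Lower bounds will come from the following converse.

**Lemma 2.7.** *Let* (A) *hold. For $0\le j\le J$, let $K_j\in\mathcal K$, $a_j\in B_Y$ and $\ell_j>0$. Put $z_j:=k+\sum_{i\le j}\ell_ia_i$ and $S:=\sum_j\ell_j$. Suppose that*
$$\theta_{K_j}(a_j)\le-\delta,\qquad\theta_{K_j}(z_j)>0\qquad(0\le j\le J), \tag{2.4}$$
*and that some linear functional is negative at every $a_j$. The last requirement is automatic under* (U)*.*

*Then for every $\varepsilon>0$ there is a problem with $\Omega=[0,\varepsilon S]\subset\mathbb R$ and $L=1$ in which $0$ is $\varepsilon k$-nondominated and no $x<\varepsilon S$ is a $\delta$-Ekeland point. In particular, $R_{\mathcal K}(\delta)\ge S$.*

*Proof.* Under (U), any linear minorant of $\theta_{\mathcal K}$ is negative at every $a_j$.

Put $x_{-1}=0$ and $x_j=\varepsilon\sum_{i\le j}\ell_i$. Let $f$ be continuous, with $f(0)=0$ and $f'=a_j$ on $(x_{j-1},x_j)$. The linear functional shows that $f$ is injective. We may therefore set $C(f(x))=K_j$ for $x\in(x_{j-1},x_j]$, and $C=K_0$ elsewhere. For $x\in[x_{j-1},x_j]$ we have
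$$\theta_{K_j}\big(f(x_j)-f(x)\big)\le-\delta(x_j-x),\qquad \theta_{K_j}\big(f(x)+\varepsilon k\big)\ge\varepsilon\theta_{K_j}(z_j)>0,$$
where the second inequality follows from the first by subadditivity. The first shows that no $x\in[x_{j-1},x_j)$ is a $\delta$-Ekeland point. The second shows that $0$ is $\varepsilon k$-nondominated. $\square$

## 3. Families of cones with the Ekeland property

**Proposition 3.1.** *If* (A) *holds and* (U) *fails, then $R_{\mathcal K}(\delta)=\infty$ for some $\delta>0$.*

*Proof.* There are $K,K'\in\mathcal K$, $a\in-K$ and $b\in-K'$ with $\mu(a+b)>0$, where $\mu:=\min\{\theta_K,\theta_{K'}\}$. After subtracting a small positive multiple of $k$ from both vectors and rescaling, we may also assume that $a,b\in B_Y$ and $\theta_K(a),\theta_{K'}(b)\le-\delta$ for some $\delta>0$.

The segment $[a,b]$ does not contain $0$. Otherwise $a+b$ would be a nonnegative multiple of $a$ or of $b$, contrary to $\mu(a+b)>0$. Hence some linear functional is negative at both $a$ and $b$.

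Let $(K_j,a_j)$ alternate between $(K,a)$ and $(K',b)$, and let $\ell_j=\rho/2$. Each $z_j$ is within $\rho/2$ of the ray $k+[0,\infty)(a+b)$, on which $\mu\ge1$. Thus $\mu(z_j)\ge1/2$, and Lemma 2.7 applies for every $J$. $\square$

The key to sufficiency is that, under (U), a cone that has ceased to satisfy the first inequality in (2.2) never satisfies it again.

**Lemma 3.2.** *Let* (A) *and* (U) *hold, and let $z$ be a $\delta$-descent curve of duration $S$. The families*
$$\mathcal G(s):=\{K\in\mathcal K\mid\theta_K(z(s))\ge0\},\qquad0\le s<S,$$
*are nonempty and nonincreasing in $s$. The sublinear functions $\theta^s:=\theta_{\mathcal G(s)}$ are therefore nondecreasing in $s$, and they satisfy*
$$\theta^s(z(s))\ge0,\qquad\theta^s\big(z(t)-z(s)\big)\le-\delta(t-s)\qquad(s\le t\le S). \tag{3.1}$$

*Proof.* Fix $K'\in\mathcal K$ and consider the Lipschitz function $\varphi(s):=\theta_{K'}(z(s))$. Let $s$ be a point at which $\varphi(s)<0$, $\varphi'(s)$ exists, and (2.2) holds for some $K$. The function $\mu:=\min\{\theta_K,\theta_{K'}\}$ is sublinear by Lemma 2.4. Since $\theta_K(z(s))\ge0>\varphi(s)$, it coincides with $\theta_{K'}$ near $z(s)$. For small $h>0$ we obtain
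$$\varphi(s+h)-\varphi(s)\le\mu\big(z(s+h)-z(s)\big)\le h\,\theta_K(z'(s))+o(h).$$
Thus $\varphi'\le-\delta$ almost everywhere on $\{\varphi<0\}$. Once negative, $\varphi$ therefore stays negative. This proves that $\mathcal G(s)$ is nonincreasing. It is nonempty for almost every $s$, and hence for every $s<S$.

The first inequality in (3.1) holds by definition. For almost every $\sigma>s$, the cone given by (2.2) at $\sigma$ belongs to $\mathcal G(\sigma)\subseteq\mathcal G(s)$, so $\theta^s(z'(\sigma))\le-\delta$. By sublinearity, the Lipschitz function $\sigma\mapsto\theta^s(z(\sigma)-z(s))$ has derivative at most $-\delta$ almost everywhere on $(s,S)$. Integration gives the second inequality. $\square$

We equip $\mathcal K$ with the metric
$$d(K,K'):=\sup_{y\in B_Y}|\theta_K(y)-\theta_{K'}(y)|.$$

**Theorem 3.3.** *Let* (A) *hold.*

(a) *Suppose that* (U) *holds and that $\mathcal K$ is covered by $N$ sets of diameter at most $\eta$, where $0\le\eta<\delta$. Then*
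$$R_{\mathcal K}(\delta)\le\rho\,(q^N-1),\qquad q:=1+\frac1{\rho(\delta-\eta)}.$$

(b) *If $\mathcal K$ is totally bounded, in particular if $\dim Y<\infty$, then $\mathcal K$ has the Ekeland property if and only if* (U) *holds.*

*Proof.* (a) Let $z$ be a $\delta$-descent curve of duration $S$. By Lemma 3.2, the collection of covering sets that meet $\mathcal G(s)$ is nonempty and nonincreasing in $s$. Hence $[0,S)$ splits into at most $N$ intervals on which this collection is constant.

If $s<t$ lie in the same interval, then $\theta^t\le\theta^s+\eta\|\cdot\|$. By (3.1) and $\|z(s)-k\|\le s$,
$$0\le\theta^t(z(t))\le\theta^t(z(s))+\theta^t\big(z(t)-z(s)\big)\le1+s/\rho-(\delta-\eta)(t-s).$$
Thus $1+t/\rho\le q(1+s/\rho)$. Passing to the endpoints of the intervals and multiplying, we get $1+S/\rho\le q^N$. Now apply Lemma 2.6.

(b) Combine Proposition 3.1 with (a) for $\eta=\delta/2$. If $\dim Y<\infty$, then $\mathcal K$ is totally bounded by the Arzelà–Ascoli theorem. $\square$

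For $N=1$ and $\eta=0$, part (a) is the classical bound $1/\delta$. Each further cone can cost another power of $\delta$.

**Corollary 3.4.** *Let* (A) *and* (U) *hold, and let $\mathcal K$ consist of $N$ cones. Then $R_{\mathcal K}(\delta)\le(2/(\rho\delta))^N$ for $0<\delta\le1$. If the $N$ numbers $\theta_K(y)$, $K\in\mathcal K$, are distinct for some $y\in Y$, then there is $c>0$ with $R_{\mathcal K}(\delta)\ge c\,\delta^{-N}$ for all small $\delta$.*

*Proof.* The upper bound follows from Theorem 3.3(a) with $\eta=0$.

For the lower bound, number the cones so that the values $t_j:=\theta_{K_j}(y)$, $0\le j<N$, increase. Scale $y$ so that $\|y-t_jk\|\le1/2$ for all $j$. Choose $\gamma\in(0,1]$ with $t_{j+1}-t_j\ge\gamma$ for all $j<N-1$. For $\delta\le\gamma/2$, put
$$a_j:=y-(t_j+\delta)k,\qquad\ell_j:=\frac1{2\delta}\Big(\frac\gamma{2\delta}\Big)^j.$$
Then $a_j\in B_Y$, $\theta_{K_j}(a_j)=-\delta$ and
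$$\theta_{K_j}(z_j)=1+\sum_{i\le j}\ell_i(t_j-t_i-\delta).$$
This equals $1/2$ for $j=0$, and it is at least $1+\gamma\ell_{j-1}/2-\delta\ell_j=1$ for $j\ge1$. Lemma 2.7 gives $R_{\mathcal K}(\delta)\ge\ell_{N-1}$. $\square$

**Remark 3.5.** Balancing the perturbation $\delta$ against the distance $\varepsilon R_{\mathcal K}(\delta)$ gives the rate $\varepsilon^{1/(N+1)}$. The hypothesis of the lower bound always holds for $N=2$, so the rate for two distinct cones satisfying (A) and (U) is exactly $\varepsilon^{1/3}$. The hypothesis also holds, with any $y\notin\mathbb Rk$, if $K_{j+1}\setminus\{0\}\subseteq\operatorname{int}K_j$ for all $j$.

Total boundedness cannot be omitted from Theorem 3.3(b).

**Theorem 3.6.** *Let $Y$ be an infinite-dimensional Banach space and $\|k\|=1$. There is a chain $\mathcal K=\{K_0\supseteq K_1\supseteq\cdots\}$ satisfying* (A)*, for some $\rho$, such that $R_{\mathcal K}(1/16)=\infty$.*

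*Proof.* Choose $\phi\in Y^*$ with $\|\phi\|=\phi(k)=1$, and put $Qy:=y-\phi(y)k$. The space $\ker\phi$ contains a normalized basic sequence $(e_j)_{j\ge0}$ [10, Theorem 1.a.5], whose coefficient functionals are uniformly bounded. Extending them to $\ker\phi$ and composing with $Q$, we obtain a bounded sequence $(e_j^*)$ in $Y^*$ that is biorthogonal to $(e_j)$ and vanishes at $k$.

Let $K_j$ be the cone of $\theta_j$, where
$$\theta_0(y):=\phi(y)+\tfrac18\|Qy\|,\qquad\theta_j:=\max\{\theta_0,\ \phi+e_0^*,\dots,\phi+e_{j-1}^*\}.$$
These functions have a common Lipschitz constant and $K_0$ is pointed, so (A) holds. Put $a_j=\frac12e_j-\frac18k$ and $\ell_j=2^j$. Then $\theta_j(a_j)=-1/16$ and $\theta_0(z_0)>0$. For $j\ge1$,
$$\theta_j(z_j)\ge(\phi+e_{j-1}^*)(z_j)=1-\tfrac18(2^{j+1}-1)+2^{j-2}=\tfrac98.$$
Lemma 2.7 applies for every $J$. $\square$

## 4. The optimal rate for problems with $m$ criteria

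Let $Y=\mathbb R^m$ with $m\ge2$. We show that, in the worst case, $\log R_{\mathcal K}(\delta)$ has order $\delta^{-m/2}$.

The first lemma bounds a spherical version of the convexly separated sequences of Artstein, Milman, Szarek and Tomczak-Jaegermann [1]. Its proof is a volume argument of a kind familiar from the approximation of convex bodies (compare Dudley [5]), and we claim no novelty for it.

**Lemma 4.1.** *Let $0<\eta\le1/4$, and let $u_j,w_j$, $1\le j\le n$, be unit vectors in $\mathbb R^m$ with $\langle w_j,u_j\rangle=0$ and $\langle w_j,u_i\rangle\le-\eta$ for $i>j$. Then $n\le\pi(6/\eta)^{m/2}$.*

*Proof.* Let $A_j$ be the set of unit vectors $x$ with $\angle(x,u_j)<\pi/4$ and $\angle(x,w_j)<\pi/4+\eta$. For $i>j$ we have $\angle(w_j,u_i)\ge\pi/2+\eta$. By the triangle inequality for angles, the sets $A_j$ are pairwise disjoint.

Fix $j$ and write a unit vector as
$$x=\sqrt{1-|q|^2}\,(u_j\cos\alpha+w_j\sin\alpha)+q,\qquad q\perp u_j,w_j.$$
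Under normalized surface measure, $\alpha$ and $q$ are independent and uniformly distributed on $[0,2\pi)$ and on the unit ball of dimension $m-2$, respectively. Suppose that
$$\pi/4-2\eta/3<\alpha<\pi/4-\eta/3,\qquad|q|^2\le\eta/6.$$
For $\beta\in\{\alpha,\pi/2-\alpha\}$ we have $[\beta,\beta+\eta/3]\subset[\pi/6,\pi/2]$, so
$$\sqrt{1-|q|^2}\cos\beta\ge\cos\beta-\eta/6\ge\cos(\beta+\eta/3).$$
Hence $x\in A_j$. The measure of $A_j$ is therefore at least $\frac{\eta}{6\pi}(\eta/6)^{(m-2)/2}=\pi^{-1}(\eta/6)^{m/2}$, which proves the lemma. $\square$

**Theorem 4.2.** *Let $Y=\mathbb R^m$, $m\ge2$, and let* (A) *and* (U) *hold. Then*
$$R_{\mathcal K}(\delta)\le\exp\Big(3\Big(\frac{24}{\rho\delta}\Big)^{m/2}\Big)\qquad(0<\delta\le1).$$
*Moreover, let* (B) *hold, and let $\varepsilon\in(0,1)$ be so small that*
$$\delta_\varepsilon:=\frac{24}\rho\Big(\frac6{\log(1/\varepsilon)}\Big)^{2/m}\le1. \tag{4.1}$$
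*Then for every $\varepsilon k$-nondominated $\bar x$ there is $x_\varepsilon\in\Omega$ such that*

(a) $\|x_\varepsilon-\bar x\|\le\sqrt\varepsilon/L$,

(b) $f(x)+L\delta_\varepsilon\|x-x_\varepsilon\|k\notin f(x_\varepsilon)-C(f(x))$ *for all* $x\in\Omega\setminus\{x_\varepsilon\}$.

*Proof.* Let $z$ be a $\delta$-descent curve of duration $S>0$, and let $\theta^s$ be as in Lemma 3.2. Put $s_j:=2^j/\delta$, and let $n$ be the number of indices $j\ge1$ with $s_j<S$.

Every linear minorant $v$ of a function $\theta^s$ satisfies $v(k)=1$ and $|v|\le1/\rho$. Fix a linear minorant $v_0$ of $\theta^0$, and let $1\le j\le n$. By (3.1),
$$v_0(z(s_j))\le1-\delta s_j<0.$$
In particular, $z(s_j)\neq0$. By the Hahn–Banach theorem, some linear minorant of $\theta^{s_j}$ takes the value $\theta^{s_j}(z(s_j))\ge0$ at $z(s_j)$. Since also $v_0\le\theta^{s_j}$, a convex combination $v_j$ of these two functionals satisfies
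$$v_j\le\theta^{s_j},\qquad v_j(z(s_j))=0.$$
For $j<i\le n$, (3.1) now gives
$$v_j(z(s_i))\le-\delta(s_i-s_j)\le-\delta s_i/2,$$
while $|z(s_i)|\le1+s_i\le2s_i$. Thus the vectors $u_j:=z(s_j)/|z(s_j)|$ and $w_j:=v_j/|v_j|$ satisfy the hypotheses of Lemma 4.1 with $\eta=\rho\delta/4$.

It follows that $n\le\pi T$, where $T:=(24/(\rho\delta))^{m/2}\ge24/\delta$. Since $S\le s_{n+1}$,
$$\log S\le\log(2/\delta)+\pi T\log2\le T/12+\pi T\log 2\le3T.$$
Both assertions follow from Lemma 2.6, because $e^{3T}=\varepsilon^{-1/2}$ for $\delta=\delta_\varepsilon$. $\square$

For the lower bound we use the standard lifting of a grid to a paraboloid. The directions $a_j$ run through about $\delta^{-m/2}$ lifted grid points, and the step length is multiplied by four each time.

**Theorem 4.3.** *Let $Y=\mathbb R^m$, $m\ge2$, and $\rho=1/(2m)$.*

(a) *For every $0<\delta\le1/(160m)$ there is a finite chain $\mathcal K$ satisfying* (A) *with*
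$$R_{\mathcal K}(\delta)\ge\exp\big((160m\delta)^{-m/2}\big).$$

(b) *There are a single chain $\mathcal K$ satisfying* (A) *and a constant $c>0$ such that*
$$\log R_{\mathcal K}(\delta)\ge\frac{c\,\delta^{-m/2}}{\log^2(1/\delta)}\qquad\text{for all small }\delta.$$

*Proof.* Write $y=(p,t,\sigma)\in\mathbb R^{m-2}\times\mathbb R\times\mathbb R$, with orthonormal coordinates chosen so that $k=(0,1,0)$. For $m=2$, the component $p$ is absent.

(a) Let $n:=\lfloor(40m\delta)^{-1/2}\rfloor$. Then $n\ge2$ and $n\ge(160m\delta)^{-1/2}$. Enumerate the grid
$$\{0,\dots,n-1\}^{m-2}\times\{0,\dots,n^2-1\}$$
as $(p_j,h_j)$, $0\le j\le J:=n^m-1$, so that consecutive points have distance one and $h_j$ is nondecreasing. Such an enumeration exists by induction on the dimension: traverse the successive layers alternately forwards and backwards. The integers $D_{ij}:=|p_i-p_j|^2+h_i-h_j$ satisfy
$$D_{ij}\ge1\ \ (i>j),\qquad D_{j+1,j}=1,\qquad D_{j-r,j}\le r^2\ \ (0\le r\le j). \tag{4.2}$$

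Put $P_j:=p_j/n$, $H_j:=h_j/n^2$ and
$$a_j:=\frac1{2m}\big(P_j,\ -1-|P_j|^2-H_j,\ 1\big),\qquad v_j:=\Big(2P_j,\ 1,\ 1-|P_j|^2+H_j+\frac{19}{20n^2}\Big).$$
Since $|P_j|^2\le m-2$ and $0\le H_j\le1-n^{-2}$, we have $|a_j|<1$ and $|v_j|\le2m$. Also $\langle v_j,k\rangle=1$, and
$$2m\langle v_j,a_i\rangle=\frac{19}{20n^2}-|P_i-P_j|^2-(H_i-H_j)=\frac1{n^2}\Big(\frac{19}{20}-D_{ij}\Big). \tag{4.3}$$

Let $K_j$ be the cone of $\theta_j$, where
$$\theta_0(p,t,\sigma):=t+\frac{|(p,\sigma)|}{2m},\qquad\theta_j:=\max\{\theta_0,\langle v_0,\cdot\rangle,\dots,\langle v_{j-1},\cdot\rangle\}.$$
These functions are $2m$-Lipschitz and $K_0$ is pointed. Hence $K_0\supseteq\dots\supseteq K_J$ is a chain satisfying (A). We have $\theta_0(a_i)\le-1/(4m)$ for all $i$. Together with (4.2) and (4.3), this gives
$$\theta_j(a_i)\le-\frac1{40mn^2}\le-\delta\qquad(i\ge j). \tag{4.4}$$

Take $\ell_j:=4^j$. Then $\theta_0(z_0)\ge1-|a_0|>0$. For $j\ge1$, (4.2) and (4.3) yield
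$$
\begin{aligned}
2mn^2\langle v_{j-1},z_j-k\rangle&=\sum_{i=0}^j4^i\Big(\frac{19}{20}-D_{i,j-1}\Big)\\
&\ge4^{j-1}\Big(-\frac4{20}+\frac{19}{20}-\sum_{r\ge1}\frac{r^2}{4^r}\Big)=4^{j-1}\Big(\frac34-\frac{20}{27}\Big)>0.
\end{aligned}
$$
Thus $\theta_j(z_j)>0$, and (2.4) holds. By Lemma 2.7 and $n^m\ge4$,
$$R_{\mathcal K}(\delta)\ge S\ge4^{n^m-1}\ge e^{n^m}\ge\exp\big((160m\delta)^{-m/2}\big). \tag{4.5}$$

(b) For $\nu=1,2,\dots$, form a block of vectors $a_j,v_j$ as above with $n=2^\nu$, using only the layers $h$ for which
$$1-\frac1\nu\le\frac h{n^2}\le1-\frac1{\nu+1}-\frac1{n^2}.$$
For large $\nu$, the block has at least $n^m/(2\nu^2)$ points. List the vectors $v_j$ of all blocks consecutively. Their successive maxima with $\theta_0$ define one chain $\mathcal K$.

Let $v$ belong to an earlier block, with parameter $n'<n$, and let $a$ belong to block $\nu$. The height $H$ of $a$ exceeds that of $v$ by at least $1/n'^2$. The first equality in (4.3), with $n'$ in place of $n$, gives
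$$2m\langle v,a\rangle\le-\frac1{20n'^2}\le-\frac1{20n^2}.$$
So the earlier blocks do not affect the first inequality in (4.4) for block $\nu$, and they can only increase $\theta_j(z_j)$. Applying Lemma 2.7 to block $\nu$, we obtain, for large $\nu$,
$$\log R_{\mathcal K}(\delta)\ge\frac{2^{\nu m}}{2\nu^2}-1\qquad\text{whenever }\delta\le\frac{4^{-\nu}}{40m}.$$
Choose the largest admissible $\nu$. $\square$

## 5. Optimality conditions for $\varepsilon k$-nondominated solutions

Let $X$ be an Asplund space. We denote the limiting subdifferential by $\partial$ and the limiting normal cone by $N(\cdot\,;\Omega)$. We use the following facts from [11, Chapters 1 and 3].

- The subdifferential contains $0$ at a local minimizer, and it agrees with the Fenchel subdifferential for convex functions.
- $\partial(g+h)(x)\subseteq\partial g(x)+\partial h(x)$ if $g$ is locally Lipschitz and $h$ is lower semicontinuous and finite at $x$.
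- $\partial(\theta\circ F)(x)\subseteq\bigcup_{v\in\partial\theta(F(x))}\partial(v\circ F)(x)$ if $F:X\to\mathbb R^m$ is locally Lipschitz and $\theta:\mathbb R^m\to\mathbb R$ is convex.

The map $C$ is *lower semicontinuous* if $\operatorname{dist}(c,C(y))\to0$ as $y\to y_0$, for all $y_0$ and all $c\in C(y_0)$.

In [12, Corollary 3.9] the multiplier lies in $C(f(\bar x))^+$, which is there the largest of the dual cones. In the next theorem it lies in the dual cone at the point where the condition holds. The error does not depend on any modulus of continuity of $C$.

**Theorem 5.1.** *Let $Y=\mathbb R^m$, $m\ge2$, and let* (A)*,* (B) *and* (U) *hold. Suppose that $X$ is Asplund, $f$ is $L$-Lipschitz on $X$, and $C$ is lower semicontinuous. Let $\varepsilon\in(0,1)$ satisfy* (4.1)*, and let $\bar x$ be $\varepsilon k$-nondominated. Then there are $x_\varepsilon\in\Omega$ and $v^*\in C(f(x_\varepsilon))^+$ such that $\|x_\varepsilon-\bar x\|\le\sqrt\varepsilon/L$, $v^*(k)=1$ and*
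$$0\in\partial(v^*\circ f)(x_\varepsilon)+N(x_\varepsilon;\Omega)+2L\delta_\varepsilon B_{X^*}.$$

*Proof.* Take $x_\varepsilon$ from Theorem 4.2 and put $K:=C(f(x_\varepsilon))$. The vectors $c_w:=\theta_K(w)k-w$, $|w|\le1$, form a compact subset of $K$, and
$$\theta_{C(y)}(w)-\theta_K(w)=\theta_{C(y)}(-c_w)\le\operatorname{dist}(c_w,C(y))/\rho.$$
As $y\to f(x_\varepsilon)$, the $1$-Lipschitz functions $\operatorname{dist}(\cdot,C(y))$ tend to zero pointwise on $K$, hence uniformly on this compact set. Therefore $\theta_{C(f(x))}\le\theta_K+\delta_\varepsilon|\cdot|$ for $x$ near $x_\varepsilon$. By Theorem 4.2(b), $x_\varepsilon$ is a local minimizer on $\Omega$ of
$$x\mapsto\theta_K\big(f(x)-f(x_\varepsilon)\big)+2L\delta_\varepsilon\|x-x_\varepsilon\|.$$
The calculus rules above give the asserted inclusion with $v^*\in\partial\theta_K(0)=\{v\in K^+\mid v(k)=1\}$. $\square$

Finally, we show that the order of $\delta_\varepsilon$ in Theorems 4.2 and 5.1 cannot be improved. This remains so for continuous ordering maps, and when the distance $\sqrt\varepsilon$ is relaxed to any distance less than one.

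**Theorem 5.2.** *Let $Y=\mathbb R^m$, $m\ge2$, $0<\varepsilon\le1/e$ and*
$$\delta:=\frac1{160m}\big(\log(1/\varepsilon)\big)^{-2/m}.$$
*There are a compact interval $\Omega\supseteq[0,1]$, a $1$-Lipschitz function $f:\mathbb R\to\mathbb R^m$ and an ordering map $C$ with the following properties.*

(a) *The values of $C$ form a chain satisfying* (A) *with $\rho=1/(2m)$. The map $C$ is invariant under translations along $k$, and it is continuous in the metric $d$, hence lower semicontinuous.*

(b) *The point $0$ is $\varepsilon k$-nondominated, and no $x\in\Omega$ with $|x|<1$ is a $\delta$-Ekeland point.*

(c) *If $x\in\Omega$, $|x|<1$, $v^*\in C(f(x))^+$ and $v^*(k)=1$, then*
$$\partial(v^*\circ f)(x)+N(x;\Omega)\subseteq(-\infty,-\delta].$$

*Proof.* Take the data from the proof of Theorem 4.3(a), and let $f$, $x_j$ and $\Omega=[0,x_J]$ be as in the proof of Lemma 2.7. By (4.5), $x_J=\varepsilon S\ge1$. Extend the first and last affine pieces of $f$ to obtain a function on $\mathbb R$. The last coordinate of $f(x)$ is $x/(2m)$.

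Since $\theta_j(f(x_j)+\varepsilon k)>0$, there is $\tau\in(0,\varepsilon)$ such that
$$\theta_j(f(x)+\varepsilon k)>0\qquad(x_j\le x\le x_j+\tau,\ \ 0\le j<J). \tag{5.1}$$
Define sublinear functions $\vartheta_x$, $x\in\mathbb R$, as follows. Put $\vartheta_x=\theta_0$ for $x\le x_0$ and $\vartheta_x=\theta_J$ for $x\ge x_J$. For $0\le j<J$, put
$$\vartheta_{x_j+\lambda\tau}=(1-\lambda)\theta_j+\lambda\theta_{j+1}\quad(0\le\lambda\le1),\qquad\vartheta_x=\theta_{j+1}\quad(x_j+\tau\le x\le x_{j+1}).$$
Let $C(p,t,\sigma)$ be the cone of $\vartheta_{2m\sigma}$. The family $\vartheta_x$ is continuous and nondecreasing in $x$, which gives (a). Moreover, $\theta_{C(f(x))}=\vartheta_x$.

On $f(\Omega)$, this map differs from the one in Lemma 2.7 only at the points $f(x)$ with $x_j<x<x_j+\tau$. There $\vartheta_x\ge\theta_j$, so (5.1) shows that $0$ is still $\varepsilon k$-nondominated. Since $C(f(x_j))=K_j$, the competitor $x_j$ still prevents each $x\in[x_{j-1},x_j)$ from being a $\delta$-Ekeland point. This proves (b).

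For (c), let $j\ge0$ be the least index with $x\le x_j$. Then $v^*\le\vartheta_x\le\theta_j$. Near $x$, the function $f$ has only slopes $a_i$ with $i\ge j$, and $v^*(a_i)\le-\delta$ for these by (4.4). Hence $\partial(v^*\circ f)(x)\subseteq(-\infty,-\delta]$. Since $x<x_J$, we also have $N(x;\Omega)\subseteq(-\infty,0]$. $\square$
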